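# Transfer between Unrelated Tasks: How the Rewards of Other Agents Reduce the Mutual Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\aleph$ agents acting for $T$ steps in the same communicating Markov decision process, each with its own unknown reward function, and ask whether they can profit from seeing each other's rewards. We show that this requires no relation between the reward functions. Suppose that $\aleph=T^{\gamma+o(1)}$ and that every task has a gap of at least $g$. Then an algorithm that knows nothing about the tasks has, asymptotically, a mutual regret of at most $\max\{1-\gamma,\,1/(1+g)\}$ times the Graves–Lai lower bound for isolated agents. For $\gamma=0$ no such improvement is possible. We determine the optimal constant exactly when there are finitely many distinct tasks, and for arbitrarily many tasks when no two of them can be confused. In the latter case, sharing rewards replaces $\log T$ in the classical bound by $\log^+(T/\aleph)$.

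## 1 Introduction

Transfer in reinforcement learning (RL) is usually justified by similarity. Tasks are assumed to be close to each other, to come from a short list, or to share a representation, and samples from one task then improve the estimates for another. Without such an assumption there seems to be nothing to transfer.

Statistics suggests otherwise. Robbins [17] and Stein [18] found that unrelated estimation problems are better solved together than separately, provided that performance is measured by the total loss. In this paper we establish an effect of this kind for regret minimization and determine its size.

### 1.1 Shared Rewards in a Multi-Agent Setting

Tuynman and Ortner [19] quantify transfer by the *mutual regret*, the total regret of $\aleph$ agents with common transition probabilities and individual reward functions. For distinct tasks, their gain comes from pooling the observed transitions. In a parenthesis in their Section 3.2 they state that the rewards of other agents help only if all reward functions coincide. When discussing their experiments, they add that agents with the same optimal arm cannot take advantage of this, because they cannot identify each other.

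The first statement is known to have exceptions when the tasks are assumed to be similar or clustered. We are interested in the case it is really about, where the reward functions may be pairwise different and the agents are promised nothing about them. We show that the answer depends on the number of agents. For the leading term of the logarithmic regret, the statement is correct if $\aleph=T^{o(1)}$, and it fails as soon as $\aleph$ grows like a positive power of $T$.

### 1.2 Related Work

For a single learner, the optimal coefficient of $\log T$ in the regret was found by Lai and Robbins [12] for bandits. It was extended to controlled Markov chains by Burnetas and Katehakis [5] and Graves and Lai [9], and to communicating MDPs by Boone and Maillard [2]. Prior knowledge, for example of the optimal mean or of the gap, can lower this coefficient [4, 7]. Our agents have no such knowledge.

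Work on multi-task learning assumes a known bound on the dissimilarity of the tasks [21] or a finite set of models [1, 14]. Brunskill and Li [3] consider an adversarial sequence of tasks from a finite set with known separation, and discover new models by exploring randomly selected tasks thoroughly. Our scouts follow this idea.

Closest in aim is the work of Park et al. [15]. They estimate an unknown Lipschitz constant from earlier bandit tasks in order to obtain instance-dependent guarantees on the next one, so the form of the structure is known in advance. On the Bayesian side, Hsu et al. [10] tune bandit algorithms on sampled instances. Ye et al. [20] give a family of problems where knowing a prior with positive density improves the asymptotic regret by at most a constant factor.

We are not aware of earlier results that improve on the single-agent coefficient without a relation between the tasks, or that determine how the optimal coefficient depends on the number of tasks.

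Our algorithm uses the pattern of estimating, exploring, testing and committing from [13, 6]. The lower bound uses the change of measure of [12] in the form given in [8]. The new ingredients are a test threshold that depends on how frequent each hypothesis is among the agents, and a lower bound showing that this dependence is the right one.

### 1.3 Contributions and Outline

Let $c(r)$ be the Graves–Lai coefficient of a reward function $r$ when the transition probabilities are known. Isolated agents with reward functions $r^1,\dots,r^\aleph$ need mutual regret $\sum_\alpha c(r^\alpha)\log T$. For $\aleph=T^{\gamma+o(1)}$ we prove the following, up to terms $o(\aleph\log T)$.

- If all gaps are at least $g$, sharing rewards multiplies this regret by a factor of at most $\max\{1-\gamma,\,1/(1+g)\}$. For $\gamma=0$ there is no gain.
- If no task can be confused with another, the optimal mutual regret is $\sum_\alpha c(r^\alpha)\log^+(T/\aleph)$. This covers tasks with equal optimal average reward.
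- For finitely many distinct tasks, including rare ones, the optimal coefficient is the value of an explicit linear program.
- The gain disappears if every individual agent has to be guaranteed regret $T^{o(1)}$.

Sections 2 and 3 introduce the setting, and Section 4 contains the algorithm and the bounds. Section 5 interprets them and extends them to sequential transfer. Section 6 gives two examples and Section 7 lists open questions. The proofs are in the appendix.

## 2 MDP Preliminaries

We consider a Markov decision process (MDP) with $S$ states, $A\ge2$ actions, initial state $s_1$ and transition probabilities $p$. Let $\mathcal X$ be the set of state-action pairs. A reward function is a vector $r\in[0,1]^{\mathcal X}$. Playing $x\in\mathcal X$ yields a Bernoulli reward with mean $r(x)$, independently of the transition and of the past.

We write $\|\cdot\|$ for the maximum norm and $d(u,v)$ for the Kullback–Leibler divergence between Bernoulli distributions. Further, $\log^+=\max\{0,\log\}$ and $0\cdot\infty=0$.

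### 2.1 Assumptions and Recurrent Classes

The MDP is communicating with diameter $D$. That is, each state can be reached from each other state in expected time at most $D$.

**Definition 1.** A *class* is a set $\{(s,\pi(s)):s\in\mathcal C\}$, where $\mathcal C$ is a recurrent class of a deterministic stationary policy $\pi$. We write $J$ for the set of classes. For $j\in J$, let $\mu_j$ be its stationary distribution, viewed as a vector on $\mathcal X$. The policy $\pi_j$ follows $j$ in the states of $j$ and chooses uniformly random actions elsewhere.

The set $J$ depends only on the support of $p$. The optimal average reward is $\rho^*(r)=\max_j\langle\mu_j,r\rangle$, see [16]. We set $\Delta_j(r)=\rho^*(r)-\langle\mu_j,r\rangle$.

**Definition 2.** A reward function $r$ is *regular* if $r\in(0,1)^{\mathcal X}$ and exactly one class $j^*(r)$ is optimal. Its *gap* is $g(r)=\min_{j\ne j^*(r)}\Delta_j(r)$.

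The regular functions form an open set, on which $j^*$ is locally constant and $g$ is continuous.

### 2.2 Regret and the Cost of Exploration

The regret after $T$ steps is $T\rho^*(r)$ minus the expected sum of collected rewards. For regular $r$, the reward functions that can be *confused* with $r$ are

$$\mathrm{Alt}(r)=\{\lambda\in(0,1)^{\mathcal X}:\ \lambda=r\text{ on }j^*(r),\ \rho^*(\lambda)>\rho^*(r)\}.$$

They can only be ruled out by leaving the optimal class. A step in class $j$ provides on average the information

$$K_j(r,\lambda)=\sum_x\mu_j(x)\,d(r(x),\lambda(x)).$$

**Definition 3.** For regular $r$ and a function $\phi:[0,1]^{\mathcal X}\to[0,1]$, let

$$c(r,\phi)=\inf\Big\{\sum_{j\ne j^*(r)}w_j\Delta_j(r):\ w\ge0,\ \sum_{j\ne j^*(r)}w_jK_j(r,\lambda)\ge\phi(\lambda)\ \text{ for all }\lambda\in\mathrm{Alt}(r)\Big\}.$$

We abbreviate $c(r)=c(r,1)$.

The number $c(r)$ is the Graves–Lai coefficient for known transitions. It is finite and continuous in $r$ (Lemma 3), and it is positive whenever $\mathrm{Alt}(r)$ is nonempty. For $S=1$ it equals the Lai–Robbins coefficient $\sum_{a\text{ suboptimal}}\Delta_a(r)/d(r(a),\rho^*(r))$.

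## 3 Transfer Learning

### 3.1 Populations of Tasks

As in [19], agents $\alpha=1,\dots,\aleph$ act simultaneously in independent copies of the MDP, and all observations are shared. Agent $\alpha$ has reward function $r^\alpha$ and regret $R^\alpha_T$. The mutual regret is $R^{\rm m}_T=\sum_\alpha R^\alpha_T$. The agents know $T$ and $\aleph$, but neither $p$ nor any reward function.

We keep $p$ fixed and let $T\to\infty$. The number of agents and their reward functions may depend on $T$, and we call this sequence a *population*. Throughout we assume

$$L:=\log T,\qquad \aleph\ge L^2,\qquad \frac{\log\aleph}{L}\to\gamma\in[0,\infty),$$

and we write $\ell_0=\max\{0,1-\gamma\}$.

A population is *regular* if all its reward functions lie in a fixed compact set $\Theta$ of regular functions. This says only that the means stay away from $0$ and $1$ and that the gaps stay away from $0$. The set $\Theta$ is unknown to the agents.

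Let $n_T(\lambda,\varepsilon)$ be the number of agents with $\|r^\alpha-\lambda\|\le\varepsilon$. The *level* of a reward function $\lambda$ in the population is

$$\ell(\lambda)=\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\ \frac1L\log^+\frac{T\,(1+n_T(\lambda,\varepsilon))}{\aleph}.\tag{1}$$

Thus $\ell_0\le\ell\le1$. The level is $\ell_0$ outside $\Theta$, and it is $1$ for a reward function held by a positive fraction of the agents.

A regular population is of *finite type* if $\Theta$ is finite and $\log(1+n_T(\lambda,0))/L$ converges for each $\lambda\in\Theta$. It is *confusion-free* if $\Theta\cap\mathrm{Alt}(r)=\emptyset$ for all $r\in\Theta$.

### 3.2 Consistency and Unknown Identities

Instance-dependent lower bounds have to exclude algorithms that guess the instance. We impose the usual condition on the mutual regret.

**Definition 4.** An algorithm is *consistent* if the following holds for every compact set of regular reward functions and every $\varepsilon>0$: for large $T$, we have $R^{\rm m}_T\le\aleph T^\varepsilon$ for all choices of $r^1,\dots,r^\aleph$ from this set. It is *individually consistent* if, in the same sense, $\max_\alpha R^\alpha_T\le T^\varepsilon$.

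The agents are *isolated* if each of them uses only its own observations and, possibly, knowledge of $p$.

It is not known which agent has which task. We therefore state lower bounds for $\bar R^{\rm m}_T$, the mutual regret averaged over all $\aleph!$ assignments of the given reward functions to the agents. Our upper bounds hold for every assignment.

## 4 Regret Bounds for Multi-Agent Learning

### 4.1 Testing with Shared Rewards

A few randomly chosen agents, the *scouts*, estimate their own reward functions accurately. The other agents never mix these estimates with their own. They use them only to decide how much evidence is needed against each hypothesis. Set

$$\xi=L^{-1/8},\qquad m_1=\lceil L^{3/4}\rceil,\qquad m_2=\lceil L^2\rceil.$$

Let $Z(\lambda)$ be the number of scouts whose estimate is within distance $2\xi$ of $\lambda$. The threshold for rejecting $\lambda$ is

$$b(\lambda)=\log^+\frac{T\,(1+Z(\lambda))}{\aleph}+\sqrt L.\tag{2}$$

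The algorithm works with the classes of an estimate $\hat p$ and their stationary distributions $\hat\mu_j$. We call $\lambda\in[0,1]^{\mathcal X}$ a *rival* of class $k$ if $\langle\hat\mu_j-\hat\mu_k,\lambda\rangle\ge-\xi$ for some class $j\ne k$. A pair $(N,u)$ of counts and means *certifies* $k$ if

$$\sum_xN(x)\,d(u(x),\lambda(x))\ge b(\lambda)\quad\text{for all rivals }\lambda\text{ of }k.$$

To *commit* to $k$ means to play $\pi_k$ until step $T$. Estimates for unvisited pairs are arbitrary. Finally, let $\mathfrak B$ be any single-agent algorithm, such as UCRL2 [11].

**Algorithm 1 (Scout-and-Test).** Each agent becomes a scout independently with probability $L^{-2}$.

1. *Warm-up.* All agents play uniformly random actions for $m_1$ steps. Let $\hat p$ be the empirical transition probabilities of the pooled data. The scouts go to step 5, and the other agents continue with step 2.
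2. *Candidate.* Let $\tilde r$ be the agent's own empirical mean rewards. Choose a class $k$ maximizing $\langle\hat\mu_k,\tilde r\rangle$ and set $\tilde\Delta_j=\langle\hat\mu_k-\hat\mu_j,\tilde r\rangle$. Play $\pi_k$ for $m_2$ steps. The scouts' estimates, and hence $b$, are now available.
3. *Exploration.* Call integers $\tau_j\in[m_1,m_2]$, $j\ne k$, *admissible* if
$$\Big((1-\xi)\big(m_2\hat\mu_k+\textstyle\sum_{j\ne k}\tau_j\hat\mu_j\big),\ u\Big)$$
certifies $k$ for every $u\in[0,1]^{\mathcal X}$ with $\|u-\tilde r\|\le2\xi$. Choose admissible lengths minimizing $\sum_{j\ne k}\tau_j\tilde\Delta_j$, or $\tau_j=m_1$ if there are none. Play each $\pi_j$ for $\tau_j$ steps.
4. *Test.* Let $N$ and $\hat r$ be the agent's own counts and empirical means so far. If $(N,\hat r)$ certifies $k$, commit to $k$. Otherwise go to step 5.
5. *Fallback.* Play uniformly random actions for $m_2$ steps, and let $\bar r$ be the empirical means of these steps. For a scout, this is the estimate used in (2). If some class $i$ satisfies $\langle\hat\mu_i-\hat\mu_j,\bar r\rangle>3\xi$ for all $j\ne i$, commit to $i$. Otherwise run $\mathfrak B$ from scratch until step $T$.

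### 4.2 Upper Bounds on the Mutual Regret

**Theorem 1.** *Algorithm 1 is consistent. For every regular population and every continuous function $f$ on $\Theta$ with $f\ge c(\cdot,\ell)$, it satisfies*

$$R^{\rm m}_T\le\sum_\alpha f(r^\alpha)\,\log T+o(\aleph\log T).$$

**Corollary 1.** *For every regular population, with $g=\min_{r\in\Theta}g(r)$, Algorithm 1 satisfies*

$$R^{\rm m}_T\le\max\Big\{1-\gamma,\ \frac1{1+g}\Big\}\sum_\alpha c(r^\alpha)\,\log T+o(\aleph\log T).$$

The algorithm does not rely on the population being regular. Let $B_T(r)$ be the largest regret of $\mathfrak B$ under $r$, over all initial states and all horizons $0,\dots,T$.

**Theorem 2.** *Uniformly over all $r^1,\dots,r^\aleph\in[0,1]^{\mathcal X}$, Algorithm 1 satisfies*

$$R^{\rm m}_T\le\sum_\alpha B_T(r^\alpha)+O(\aleph\log^2T).$$

For UCRL2 and fixed $p$ we have $B_T(r)=O(\sqrt{T\log T})$ uniformly in $r$ [11], so this guarantee is retained for the average agent.

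### 4.3 Lower Bounds on the Mutual Regret

**Theorem 3.** *For every regular population and every consistent algorithm, even one that knows $p$,*

$$\bar R^{\rm m}_T\ge\sum_\alpha f(r^\alpha)\,\log T-o(\aleph\log T)$$

*holds in each of the following cases.*

*(a) $f=\ell_0\,c$.*

*(b) $f=c(\cdot,\ell)$, if the population is of finite type.*

*(c) $f=c$, if the agents are isolated or the algorithm is individually consistent.*

Part (c) is the classical bound, included because it follows from the same proof.

These results settle the question of Section 1.1. Suppose that $\sum_\alpha c(r^\alpha)$ is of order $\aleph$, as is always the case for bandits. If $\gamma>0$, then by Corollary 1 and part (c), sharing rewards strictly lowers the leading term for every regular population. This holds even in comparison with isolated agents that are told $p$. If $\gamma=0$, then by part (a) no consistent algorithm lowers it.

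In two cases the bounds match.

**Corollary 2.** *Up to $o(\aleph\log T)$, the smallest value of $\bar R^{\rm m}_T$ among consistent algorithms is*

*(a) $\sum_\alpha c(r^\alpha,\ell)\log T$ for populations of finite type,*

*(b) $\sum_\alpha c(r^\alpha)\log^+(T/\aleph)$ for confusion-free populations.*

*Algorithm 1 attains both values.*

## 5 Discussion

An isolated agent has to reject each alternative with error probability about $1/T$, since a wrong commitment costs order $T$. In a population, an alternative held by $n$ agents may be missed with probability about $\aleph/(nT)$, which adds only a constant to the average regret. This is the quantity in (1) and (2). An alternative that no scout has reported must still be treated as if one agent held it, which explains the term $\log^+(T/\aleph)$.

Corollary 1 has a simple reason. The alternatives that are most expensive to reject are those in which two classes are almost tied. The scouts reveal that such tasks are rare, without anybody knowing $g$.

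More generally, for $\gamma\ge1$ we have $\ell\le\mathbb 1_\Theta$, and $c(r,\mathbb 1_\Theta)$ is the Graves–Lai coefficient of a learner who is told both $p$ and $\Theta$. Theorem 1 then attains every continuous majorant of this coefficient, although the agents know nothing about the form of $\Theta$.

As with Stein's estimator, the improvement concerns the total loss. By Theorem 3(c), any algorithm that achieves it must accept polynomial regret for some exceptional agent in some population.

Tuynman and Ortner also propose the mutual regret as a proxy for sequential transfer. In the cases of Corollary 2 this proxy is exact to first order.

**Corollary 3.** *Suppose that the $\aleph$ tasks are learned one after another, each for $T$ steps from $s_1$. Then Theorems 1 and 2 hold for a variant of Algorithm 1 and every fixed order of the tasks. Theorem 3 holds for the average over all orders.*

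## 6 Examples

The first example is modeled on the shuffled *SixArms* experiment of [19]. Suppose that at least two states have an action that stays in the state with probability one. Each agent's rewards on these loops are a permutation of one list of distinct numbers in $(0,1)$, with maximum $M$. All other rewards are arbitrary numbers from a fixed compact subset of $(0,M)$ and may differ between agents.

Every task then has optimal average reward $M$, so the population is confusion-free. By Corollary 2(b), the regret per agent is halved for $\aleph=\lceil\sqrt T\rceil$ and is $o(\log T)$ for $\aleph=T$. No agent needs to know who shares its goal.

The second example shows the effect of a rare task. Take a bandit with two arms and $0\le\beta<\gamma\le1$. Let $\lceil T^\beta\rceil$ agents have means $(0.5,0.6)$, and let all others have means $(0.5,0.4)$. By Corollary 2(a), the optimal coefficient of $\aleph\log T$ is

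$$0.1\cdot\max\Big\{\frac{1-\gamma}{d(0.4,0.5)},\ \frac{1-\gamma+\beta}{d(0.4,0.6)}\Big\}\approx\max\{4.97\,(1-\gamma),\ 1.23\,(1-\gamma+\beta)\}.$$

For isolated agents the coefficient is about $4.97$. When the second term dominates, a vanishing fraction of the agents determines how much all the others have to explore.

## 7 Open Questions and Future Work

Our results are asymptotic. The error terms depend on $p$ and on the population and decay slowly, so they say nothing about a handful of agents. Finite-time bounds would be desirable. The same holds for an efficient algorithm, since Algorithm 1 enumerates all classes.

For infinite sets $\Theta$ that are not confusion-free, the optimal coefficient lies between the values given by Theorems 3(a) and 1, but we have not determined it. We have also not treated gaps that shrink with $T$, beyond the guarantee of Theorem 2.

## Appendix A: Auxiliary Results

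A *flow* is a vector $\eta\ge0$ on $\mathcal X$ with $\sum_a\eta(s,a)=\sum_x\eta(x)p(s\mid x)$ for all states $s$.

**Lemma 1.** *Every flow is a nonnegative combination of the $\mu_j$. Every pair belongs to a class, and no class contains another. For classes $i\ne j$ and any class $k$, the vector $\mu_i-\mu_j$ has a nonzero entry outside $k$.*

*Proof.* Given a nonzero flow, choose an action of positive mass in each state of positive mass. These states are closed under the chosen actions, so the support of the flow contains a class $j$. Subtracting the largest possible multiple of $\mu_j$ leaves a flow with smaller support, and the first claim follows by induction.

The stationary distribution of the uniform policy is a flow with full support, which gives the second claim. The third holds because an irreducible chain has no proper nonempty closed subset.

Finally, if $\mu_i-\mu_j$ vanished outside $k$, it would be an invariant signed measure of the irreducible chain on $k$, hence a multiple of $\mu_k$. Its total mass is zero, so $\mu_i=\mu_j$ and $i=j$. ∎

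**Lemma 2.** *Let $r$ be regular and $k=j^*(r)$. Suppose that $\phi$ takes its minimum value at every non-regular point. Let $w$ be feasible for $c(r,\phi)$ and let $\varepsilon>0$. Consider sequences $u_n\to r$ and $\lambda_n\to\lambda$ in $[0,1]^{\mathcal X}$, and vectors $\eta_n\ge0$ with*

$$\eta_n(x)\to\infty\quad(x\in k),\qquad\liminf_n\eta_n(x)\ge\sum_{j\ne k}(w_j+\varepsilon)\mu_j(x)\quad(x\notin k).$$

*If $\langle\mu_i-\mu_k,\lambda\rangle\ge0$ for some $i\ne k$, then*

$$\liminf_n\sum_x\eta_n(x)\,d(u_n(x),\lambda_n(x))>\phi(\lambda).$$

*Proof.* The map $d:(0,1)\times[0,1]\to[0,\infty]$ is continuous, and $\liminf_n\eta_n(x)>0$ for all $x$ by Lemma 1. Hence the lower limit is infinite if $\lambda$ differs from $r$ on $k$ or has an entry in $\{0,1\}$.

Otherwise it is at least $\sum_{j\ne k}(w_j+\varepsilon)K_j(r,\lambda)$. As $\lambda\ne r$, this strictly exceeds $\sum_{j\ne k}w_jK_j(r,\lambda)$. If $\lambda\in\mathrm{Alt}(r)$, the latter sum is at least $\phi(\lambda)$ by feasibility.

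If $\lambda\notin\mathrm{Alt}(r)$, then both $i$ and $k$ are optimal for $\lambda$, so $\phi(\lambda)=\min\phi$. Any small increase of $\lambda$ at a pair in $i\setminus k$ gives an element of $\mathrm{Alt}(r)$. By continuity the sum is again at least $\min\phi$. ∎

**Lemma 3.** *The function $c$ is finite and continuous on the regular reward functions.*

*Proof.* Let $k=j^*(r)$. If class $j$ is optimal for $\lambda\in\mathrm{Alt}(r)$, then $j\ne k$, and the inequalities of Pinsker and Jensen give

$$K_j(r,\lambda)\ge2\langle\mu_j,\lambda-r\rangle^2\ge2\Delta_j(r)^2.$$

So $w_j=1/(2\Delta_j(r)^2)$ is feasible, and $c$ is locally bounded.

Let $r_n\to r$, so that $j^*(r_n)=k$ for large $n$. Let $w$ be feasible for $c(r)$. We claim that $(w_j+\varepsilon)_j$ is feasible for $c(r_n)$ for large $n$. Otherwise, take a convergent subsequence of points $\lambda_n\in\mathrm{Alt}(r_n)$ whose constraints are violated. Apply Lemma 2 with $\phi=1$ and $u_n=r_n$, taking $\eta_n=n$ on $k$ and $\eta_n=\sum_{j\ne k}(w_j+\varepsilon)\mu_j$ elsewhere. Since $\lambda_n=r_n$ on $k$, this gives a contradiction. Hence $\limsup c(r_n)\le c(r)$.

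Conversely, nearly optimal solutions for $c(r_n)$ are bounded. For $\lambda\in\mathrm{Alt}(r)$, the function equal to $r_n$ on $k$ and to $\lambda$ elsewhere lies in $\mathrm{Alt}(r_n)$ for large $n$. So every limit point of these solutions is feasible for $c(r)$, and $\liminf c(r_n)\ge c(r)$. ∎

## Appendix B: Proof of Theorems 1 and 2

Throughout, $T$ is large and $C$ denotes constants depending only on $p$. We call an event *rare* if its probability is at most $\exp(-\sqrt L/C)$, and *negligible* if it is at most $\exp(-L^{3/2}/C)$. A loss of $O(L^2)$ on a rare event, or of $T$ on a negligible event, contributes $o(1)$ to the regret. Since $\log\aleph=O(L)$, a union of $\aleph$ negligible events is negligible.

There are at most $2^{SA}$ classes for any $\hat p$. Hence each agent commits or starts $\mathfrak B$ within $O(L^2)$ steps.

### B.1 Accuracy of the estimates

The policy $\pi_j$ with $j\in J$ induces a chain on $\mathcal X$ with a single recurrent class and stationary distribution $\mu=\mu_j$. The uniform policy induces an irreducible chain with a stationary distribution $\mu>0$. In both cases the Poisson equation $\mathbb 1_x-\mu(x)=h-Ph$ has a solution, where $P$ is the transition matrix.

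Thus the number $N_n(x)$ of visits in $n$ steps differs from $n\mu(x)$ by a bounded term plus a martingale with bounded increments. By the Azuma–Hoeffding inequality, from any initial state,

$$|\mathbb EN_n(x)-n\mu(x)|\le C,\qquad\mathbb P\big(|N_n(x)-n\mu(x)|\ge C+y\big)\le2e^{-y^2/(Cn)}.\tag{3}$$

In particular, playing $\pi_j$ for $n$ steps has regret $n\Delta_j(r)+O(1)$.

We also use the maximal form of Hoeffding's inequality. For the running averages $\bar Y_n$ of i.i.d. variables in $[0,1]$ with mean $y$,

$$\mathbb P(\exists n\ge n_0:|\bar Y_n-y|>\varepsilon)\le2e^{-2n_0\varepsilon^2}.\tag{4}$$

We generate each agent's rewards from independent sequences, one for each pair, whose $n$-th entry is revealed at the $n$-th visit. Since $m_1\xi^2\ge L^{1/2}$ and $m_2\xi^2\ge L^{7/4}$, inequalities (3) and (4) give, for each agent $\alpha$:

- The events $\|\tilde r-r^\alpha\|>\xi$ and $\|\hat r-r^\alpha\|>\xi$ are rare.
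- The event $\|\bar r-r^\alpha\|>\xi$ is negligible, conditionally on reaching step 5.

Let $E$ be the event that $\hat p$ has the same support as $p$ and that $|\hat\mu_j(x)-\mu_j(x)|\le\frac\xi2\mu_j(x)$ for all $j$ and $x$. We show that its complement is negligible.

In the warm-up, the agents independently visit a given pair with probability at least $3/4$ each. So the pair has at least $\aleph/2\ge L^2/2$ samples, except with probability $e^{-\aleph/8}$. By (4), outside a negligible event all entries of $\hat p$ are then within $\xi^2$ of those of $p$. Zero entries are estimated exactly, so the supports agree. For a fixed support, $\mu_j$ is a smooth function of the entries, so its error is $O(\xi^2)$. This implies $E$.

On $E$ we have, for all classes $i,j$ and all $u,r\in[0,1]^{\mathcal X}$,

$$|\langle\hat\mu_i-\hat\mu_j,u\rangle-\langle\mu_i-\mu_j,r\rangle|\le\xi+2\|u-r\|.\tag{5}$$

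### B.2 Wrong commitments

Let $W^\alpha$ be the event that $E$ fails or that agent $\alpha$ commits to a suboptimal class.

**Lemma 4.** *Uniformly over all reward functions, $\sum_\alpha\mathbb P(W^\alpha)=o(\aleph/T)$.*

*Proof.* By (5), a wrong commitment in step 5 requires that $E$ fails or that $\|\bar r-r^\alpha\|>\xi$. Both events are negligible.

Suppose now that $E$ holds and that $\alpha$ commits to a suboptimal class $k$ in step 4. By (5), $r^\alpha$ is a rival of $k$, so

$$\sum_xN(x)\,d(\hat r(x),r^\alpha(x))\ge b(r^\alpha).\tag{6}$$

Condition on $\alpha$ not being a scout. Scouts play uniformly until their estimates are formed, so $b(r^\alpha)$ is independent of the reward sequences of $\alpha$.

The probability that $n$ Bernoulli variables with mean $y$ have average exactly $u$ is at most $e^{-nd(u,y)}$. There are $L^{O(1)}$ possible values of $(N,\hat r)$. A union bound over these values shows that (6) has probability at most

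$$L^{O(1)}\,\mathbb E\,e^{-b(r^\alpha)}\le L^{O(1)}e^{-\sqrt L}\,\frac\aleph T\ \mathbb E\,\frac1{1+Z(r^\alpha)}.\tag{7}$$

Partition $[0,1]^{\mathcal X}$ into $L^{O(1)}$ cubes of side at most $\xi$. Suppose that the cube of $r^\alpha$ contains the reward functions of $n$ agents. Each of the other $n-1$ agents is, independently and with probability at least $q=1/(2L^2)$, a scout with estimation error at most $\xi$. It then counts towards $Z(r^\alpha)$. Therefore

$$\mathbb E\,\frac1{1+Z(r^\alpha)}\le\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,q)}=\frac{1-(1-q)^n}{nq}\le\frac{2L^2}n.\tag{8}$$

These bounds sum to at most $2L^2$ in each cube. Summing (7) over all agents gives $L^{O(1)}e^{-\sqrt L}\aleph/T=o(\aleph/T)$. ∎

Write $R^\alpha_T=U^\alpha+V^\alpha$, where $U^\alpha$ is the expected regret incurred before the agent commits or starts $\mathfrak B$. We have $U^\alpha=O(L^2)$, and by (3),

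$$V^\alpha\le O(1)+T\,\mathbb P(W^\alpha)+B_T(r^\alpha).$$

Together with Lemma 4, this proves Theorem 2.

Now let all reward functions lie in a compact regular set $\Theta$, so that all gaps exceed $6\xi$. By (5), an agent starts $\mathfrak B$ only if $E$ fails or $\|\bar r-r^\alpha\|>\xi$. Hence the term $B_T(r^\alpha)$ can be replaced by $o(1)$, and

$$R^{\rm m}_T\le\sum_\alpha U^\alpha+O(\aleph).\tag{9}$$

In particular $R^{\rm m}_T=O(\aleph L^2)$ uniformly, so the algorithm is consistent.

### B.3 The cost of exploration

By (9), it remains to prove $\max_\alpha\big(U^\alpha/L-f(r^\alpha)\big)\le o(1)$. Since $\Theta$ is compact and $f$ is continuous, it suffices to consider a subsequence of horizons and agents $\alpha=\alpha_T$ with $r^\alpha\to r\in\Theta$, and to show

$$\limsup U^\alpha/L\le c(r,\ell).\tag{10}$$

Fix $w$ feasible for $c(r,\ell)$ and $\varepsilon>0$. The lengths $\tau^*_j=\lceil(w_j+\varepsilon)L\rceil$ lie in $[m_1,m_2]$ for large $T$.

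Let $G$ be the event that $\alpha$ is not a scout, $E$ holds, $\|\tilde r-r^\alpha\|\le\xi$, and all scouts have estimation error at most $\xi$. This event is determined before step 3, and its complement has probability $O(L^{-2})$.

On $G$, inequality (5) shows that the candidate is $k=j^*(r^\alpha)=j^*(r)$, and that $\tilde\Delta_j\to\Delta_j(r)>0$ uniformly for $j\ne k$. Moreover, $Z(\lambda)\le n_T(\lambda,3\xi)$ for all $\lambda$. By (1) and (2), along any sequence of outcomes in $G$,

$$\lambda_T\to\lambda\quad\Longrightarrow\quad\limsup b(\lambda_T)/L\le\ell(\lambda).\tag{11}$$

We claim that for large $T$, the lengths $\tau^*$ are admissible on all of $G$. Otherwise, along a subsequence, there are outcomes in $G$, vectors $u_T\to r$ and rivals $\lambda_T$ such that

$$\sum_x\eta_T(x)\,d(u_T(x),\lambda_T(x))<\frac{b(\lambda_T)}L,\qquad\text{where }\ \eta_T=\frac{1-\xi}L\Big(m_2\hat\mu_k+\sum_{j\ne k}\tau_j^*\hat\mu_j\Big).$$

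Passing to a further subsequence, $\lambda_T\to\lambda$ with $\langle\mu_i-\mu_k,\lambda\rangle\ge0$ for some $i\ne k$. The function $\ell$ equals its minimum $\ell_0$ outside $\Theta$, and hence at all non-regular points. So Lemma 2 applies with $\phi=\ell$ and contradicts (11). This proves the claim.

We now add up the regret of the five steps.

- Step 1 costs at most $m_1=o(L)$.
- Step 2 costs $O(1)$ by (3), since outside a rare event $E$ holds and the candidate is optimal.
- On $G$, by (3) and the minimality of $\tau$, the conditional regret of step 3 is
$$\sum_{j\ne k}\tau_j\Delta_j(r^\alpha)+O(1)\le(1+o(1))\sum_{j\ne k}\tau_j\tilde\Delta_j\le(1+o(1))\sum_{j\ne k}\tau^*_j\Delta_j(r).$$
- Outside $G$, steps 3 and 5 contribute $O(L^{-2})\cdot O(L^2)=O(1)$.

It remains to see that reaching step 5 on $G$ is rare. Each run of a policy $\pi_j$ in steps 2 and 3 has some length $n\ge m_1$. By (3), outside a rare event it visits each pair $x$ at least

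$$(1-\xi/2)\,n\mu_j(x)\ge(1-\xi)\,n\hat\mu_j(x)$$

times. Outside a rare event we also have $\|\hat r-\tilde r\|\le2\xi$. Since the chosen lengths are admissible and larger counts preserve certification, $(N,\hat r)$ then certifies $k$.

Altogether, $\limsup U^\alpha/L\le\sum_{j\ne k}(w_j+\varepsilon)\Delta_j(r)$. Taking the infimum over $w$ and $\varepsilon$ gives (10) and proves Theorem 1. ∎

## Appendix C: Proof of Theorem 3

Let the algorithm first relabel the agents by a uniformly random permutation. Its mutual regret is then $\bar R^{\rm m}_T$, both kinds of consistency are preserved, and agents with the same reward function have the same regret. We work with this version.

### C.1 Visit counts

Let $N(x)$ count the visits of an agent $\alpha$ with regular reward function $r$ during its $T$ steps. Extend its trajectory by a return to $s_1$ of expected length at most $D$. On the extended trajectory, each state is entered as often as it is left. So the expected counts form a flow, which by Lemma 1 equals $\sum_jv_j\mu_j$ with $v\ge0$. Taking the inner product with $\rho^*(r)-r$, we obtain

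$$\mathbb EN\le\sum_jv_j\mu_j,\qquad\sum_jv_j\Delta_j(r)\le R^\alpha_T+D.\tag{12}$$

In particular,

$$R^\alpha_T+D\ge0,\qquad\mathbb E[\text{number of steps outside }j^*(r)]\le\frac{R^\alpha_T+D}{g(r)}.\tag{13}$$

Next, let $k\ne k'$ be classes, and let $p_{\min}$ be the smallest positive transition probability. By Lemma 1 there is a pair $(s,a)\in k\setminus k'$. From any state of $k$, a path of at most $S-1$ transitions within $k$ leads to $s$. Every action in $s$ gives a pair outside $k\cap k'$.

Hence in any $S$ consecutive steps, conditionally on the past, the agent plays a pair outside $k\cap k'$ with probability at least $p_{\min}^S$. By the Azuma–Hoeffding inequality there is $\kappa>0$, depending only on $p$, such that for large $T$

$$\mathbb P(\text{fewer than }2\kappa T\text{ steps outside }k\cap k')\le e^{-\kappa T}.\tag{14}$$

### C.2 Changing the task of one agent

Let $\phi$ be $\ell_0$, $\ell$ or $1$ in cases (a), (b) and (c), respectively. Then $f=c(\cdot,\phi)$, and $f$ is continuous on $\Theta$, by Lemma 3 or because $\Theta$ is finite. We prove

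$$\min_\alpha\big(R^\alpha_T/L-f(r^\alpha)\big)\ge-o(1),$$

from which the theorem follows by summation.

Suppose that this fails. Then there are $\delta>0$ and a subsequence of horizons and agents $\alpha=\alpha_T$ with reward functions $r_T\to r\in\Theta$, such that $R^\alpha_T\le(f(r)-\delta)L$. Let $k=j^*(r)$, which equals $j^*(r_T)$ for large $T$.

By (12), the numbers $v_j/L$ with $j\ne k$ are bounded. Along a further subsequence they converge to numbers $w_j\ge0$ with

$$\sum_{j\ne k}w_j\Delta_j(r)\le f(r)-\delta.$$

We obtain a contradiction by showing that $w$ is feasible for $c(r,\phi)$.

First let $\lambda\in\mathrm{Alt}(r)$ be regular, with $k'=j^*(\lambda)\ne k$. Let $\lambda_T$ equal $r_T$ on $k$ and $\lambda$ elsewhere. Then $\lambda_T\to\lambda$. For large $T$ it lies in a fixed compact set of regular functions with optimal class $k'$.

Let $\mathbb P'$ be the law of the whole history when the reward function of $\alpha$ alone is replaced by $\lambda_T$. Let $R'$ be the regret of $\alpha$ under $\mathbb P'$. The chain rule and (12) give

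$$\mathrm{KL}(\mathbb P,\mathbb P')=\sum_x\mathbb EN(x)\,d(r_T(x),\lambda_T(x))\le\sum_{j\ne k}v_jK_j(r_T,\lambda_T).\tag{15}$$

Let $F$ be the event that $\alpha$ plays fewer than $\kappa T$ steps outside $k$. By (13) and Markov's inequality, $\mathbb P(F)\to1$.

On $F$, either the event in (14) occurs or $\alpha$ plays at least $\kappa T$ steps outside $k'$. Applying (13) and (14) under $\mathbb P'$ gives $\mathbb P'(F)\le C'(R'+D+1)/T$, with $C'$ independent of $T$. By the data processing inequality,

$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(F)\log\frac1{\mathbb P'(F)}-\log2\ge(1-o(1))\log^+\frac T{C'(R'+D+1)}-\log2.\tag{16}$$

### C.3 The three cases

Fix $\varepsilon>0$. In the modified population, $1+n_T(\lambda_T,0)$ agents have reward function $\lambda_T$, and each of them has regret $R'$. All regrets are at least $-D$ by (13), and their sum is at most $\aleph T^\varepsilon$ by consistency. Hence

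$$R'+D+1\le\frac{\aleph\,(T^\varepsilon+D+1)}{1+n_T(\lambda_T,0)}.$$

Insert this into (15) and (16), divide by $L$, and let first $T\to\infty$ and then $\varepsilon\to0$. This yields

$$\sum_{j\ne k}w_jK_j(r,\lambda)\ge\liminf\frac1L\log^+\frac{T\,(1+n_T(\lambda_T,0))}\aleph.$$

In case (a), the right-hand side is at least $\ell_0$.

In case (b), we have $r_T=r$ and $\lambda_T=\lambda$ for large $T$, so the right-hand side equals $\ell(\lambda)$.

In case (c), we have $R'\le T^\varepsilon$. For an individually consistent algorithm this is the definition. For isolated and randomly relabeled agents, $R'$ equals the average regret in the population where every agent has reward function $\lambda_T$, so it follows from consistency. Now (15) and (16) give $\sum_{j\ne k}w_jK_j(r,\lambda)\ge1$.

Thus $w$ satisfies the constraint for every regular $\lambda\in\mathrm{Alt}(r)$. The set $\mathrm{Alt}(r)$ is relatively open in the affine space $\{\lambda:\lambda=r\text{ on }k\}$. By the last claim of Lemma 1, two given classes tie only on a hyperplane of this space. Hence the regular functions are dense in $\mathrm{Alt}(r)$.

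Since $\phi$ is minimal at non-regular points, the remaining constraints follow by continuity. So $w$ is feasible, which is the desired contradiction. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** Put $t=1/(1+g)$ and $\theta=\max\{1-\gamma,t\}$. Let $r\in\Theta$ and $k=j^*(r)$, and let $w$ be feasible for $c(r)$. We show that $\theta w$ is feasible for $c(r,\ell)$.

For $\lambda\in\mathrm{Alt}(r)\setminus\Theta$, the constraint holds because $\ell(\lambda)=\ell_0\le\theta$.

For $\lambda\in\mathrm{Alt}(r)\cap\Theta$, let $i=j^*(\lambda)\ne k$. Then $\langle\mu_i-\mu_k,\lambda\rangle\ge g$ and $\langle\mu_i-\mu_k,r\rangle>-1$. So $\lambda'=(1-t)r+t\lambda$ satisfies

$$\langle\mu_i-\mu_k,\lambda'\rangle>tg-(1-t)=0,$$

and therefore $\lambda'\in\mathrm{Alt}(r)$. Since $d(u,\cdot)$ is convex and vanishes at $u$,

$$\ell(\lambda)\le1\le\sum_{j\ne k}w_jK_j(r,\lambda')\le t\sum_{j\ne k}w_jK_j(r,\lambda)\le\sum_{j\ne k}\theta w_jK_j(r,\lambda).$$

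Hence $c(r,\ell)\le\theta c(r)$. By Lemma 3 we may apply Theorem 1 with $f=\theta c$. ∎

**Corollary 2.** On a finite set every function is continuous, so (a) follows from Theorems 1 and 3(b).

In a confusion-free population, $\ell=\ell_0$ on $\mathrm{Alt}(r)$ for each $r\in\Theta$. So $c(\cdot,\ell)=\ell_0c$ on $\Theta$, and this function is continuous. Since $\ell_0L=\log^+(T/\aleph)+o(L)$ and $c$ is bounded on $\Theta$, part (b) follows from Theorems 1 and 3(a). ∎

**Corollary 3.** Make the first task a scout, and compute $\hat p$ from its first $m_1+m_2$ steps. By (3) and (4), the complement of $E$ is still negligible. These steps cost $O(L^2)=O(\aleph)$.

In each later task, let $Z$ count only the earlier scouts. For the $i$-th task in a cube, the bound (8) becomes $2L^2/i$. The sum over a cube is then at most $2L^2(1+\log\aleph)=L^{O(1)}$, so Lemma 4 still holds. Appendix B.3 applies unchanged to the later tasks, with $G$ referring to the earlier scouts.

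Appendix C does not use the order in which the agents take their steps. It therefore applies with the random relabeling replaced by a uniformly random order of the tasks. ∎
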